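# Corrupted Data and the Price of Fairness for Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness constraints are enforced on training data, and training data can be corrupted. For disjoint groups, Blum et al. (2024) showed that an $\alpha$ fraction of malicious examples costs a randomized learner $\Theta(\alpha)$ accuracy under demographic parity and $\Theta(\sqrt\alpha)$ under equal opportunity. Protected groups usually overlap, and their analysis does not cover that case.

We determine the loss for every collection of groups, up to absolute constants. If the adversary only inserts data, the rates are $\alpha$ and $\sqrt{\alpha/\pi}$ however many groups there are, where $\pi$ bounds the base rates in their intersections from below. If the adversary can also delete data, $\alpha$ is multiplied by a combinatorial parameter $\Delta$ of the collection. For $k$ groups, the largest value of $\Delta$ is $1$ with one protected attribute, $\Theta(k)$ with two, $2^{\Theta(k)}$ with three, and $k^{(1/2+o(1))k}$ in general. In particular, deleting one record can raise the optimal fair error from $0$ to nearly $1/2$.

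Our starting point is the discovery of Derhake et al. (2025) that a tiny perturbation can turn calibration on overlapping groups into calibration on all of their intersections. The worst attacks on fair classification cause the same collapse. We also give a learner whose sample complexity is linear in $k$, determine the effect of a fairness tolerance, and show that random noise in the group memberships reduces the amplification to $\Theta(\sqrt k)$.

## 1 Introduction

Group fairness is usually imposed by constrained learning: one minimizes error among the classifiers that treat the protected groups equally on the available data (Hardt et al., 2016). An adversary who tampers with the data therefore changes the feasible set as well as the objective. Without constraints, corrupting an $\alpha$ fraction of the data costs $O(\alpha)$ accuracy (Kearns and Li, 1993). With constraints, it may make every accurate classifier infeasible.

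Konstantinov and Lampert (2022) began the study of this vulnerability and proved negative results for proper learners. Blum et al. (2024) then showed that randomized post-processing restores robustness for demographic parity and equal opportunity. Their method adjusts the acceptance rate of each group separately, so it needs disjoint groups.

Groups defined by sex, race and age are not disjoint. Adjusting one group disturbs those that meet it, and adjusting those disturbs others. We ask:

> *(1) How much accuracy can corrupted data cost a learner that must be fair to overlapping groups?*
>
> *(2) Which features of the groups, and which powers of the adversary, determine this cost?*

We approach these questions through the work of Derhake et al. (2025) on auditing multicalibration. They distinguish the largest violation on any one group from the *distance* to a predictor that satisfies all of the groups at once. They show that this distance can be small only because of a coincidence among the groups. Perturbing the ground truth destroys the coincidence and leaves the constraints of all the intersections. The corresponding distance for parity turns out to be the accuracy loss in question (1). Answering the question then amounts to finding the smallest corruption that destroys the coincidences.

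### 1.1 Notation and Background

Let $\mathcal X$ be a finite domain, and let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $\mu$ on $\mathcal X$. A classifier $h:\mathcal X\to[0,1]$ accepts $x$ with probability $h(x)$. Its error is $\operatorname{err}_{\mathcal D}(h)=\mathbb E|h(x)-y|$. We write $|\nu|$ for the total mass of a measure $\nu$.

Fix groups $\mathcal C=\{S_1,\dots,S_k\}$ and put $\mathcal C^+=\mathcal C\cup\{\mathcal X\}$. Let $z(x)\in\{0,1\}^k$ be the membership vector of $x$. A *cell* is a nonempty level set of $z(\cdot)$, and we identify it with its vector. The cells form a partition $\mathcal J$ of $\mathcal X$. For the lower bounds, we assume that there are at least two cells and that each contains at least two points.

**Definition 1 (Parity).** Let $\nu$ be a finite measure on $\mathcal X$. The *rate* of $h$ is $c=\int h\,d\nu/|\nu|$, with $c=0$ if $\nu=0$. Its *worst-group violation* is

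$$\operatorname{viol}_\nu(h)=\max_{S\in\mathcal C}\Big|\int_S(h-c)\,d\nu\Big|.$$

Let $\operatorname{fair}(\nu)$ be the set of classifiers with zero violation. *Demographic parity* is the case $\nu=\mu$. *Equal opportunity* is the case $\nu(x)=\mathcal D(x,1)$.

We call $\nu$ the *audited measure*. Rescaling it does not change $\operatorname{fair}(\nu)$. We say that $\mathcal D$ is *$\pi$-regular* if $\Pr[y=1\mid x\in z]\ge\pi$ for every cell $z$ of positive mass.

We consider two adversaries. An *$\alpha$-insertion* replaces $\mathcal D$ by $\tilde{\mathcal D}=(1-\alpha)\mathcal D+\alpha\mathcal D'$ for an arbitrary $\mathcal D'$. This is the distributional form of malicious noise. An *$\alpha$-shift* replaces $\mathcal D$ by any $\tilde{\mathcal D}$ within total variation distance $\alpha$, so it may also delete mass. This is the distributional form of nasty noise (Bshouty et al., 2002). Every $\alpha$-insertion is an $\alpha$-shift.

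As in Blum et al. (2024), the learner must be fair on the data it is given, and its accuracy is measured on the clean distribution.

**Definition 2 (Vulnerability).** For a given fairness notion and adversary, the *vulnerability* of $\mathcal C$ is

$$\sup_{\mathcal D,\ \tilde{\mathcal D},\ h\in\operatorname{fair}(\nu)}\ \ \min_{\tilde h\in\operatorname{fair}(\tilde\nu)}\ \big(\operatorname{err}_{\mathcal D}(\tilde h)-\operatorname{err}_{\mathcal D}(h)\big).$$

For equal opportunity, $\mathcal D$ ranges over $\pi$-regular distributions.

**Exchanges Between Cells.** A fair classifier may favor some cells at the expense of others, provided that the effects cancel in every group.

**Definition 3 (Exchanges and amplification).** An *exchange* is a vector $g\in\mathbb R^{\mathcal J}$ with $\sum_{z\subseteq S}g_z=0$ for all $S\in\mathcal C^+$. A *circuit* is a nonzero exchange whose support is minimal under inclusion. The *amplification* of $\mathcal C$ is

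$$\Delta=\max_{\text{circuits }g}\ \frac{\|g\|_1}{\min_{z:\,g_z\ne0}|g_z|},$$

with $\Delta=1$ if there are no circuits.

### 1.2 Summary of Contributions

**The Vulnerability of Every Collection.** Our main result answers both questions.

**Theorem 4.** *For every collection $\mathcal C$ and all $\alpha,\pi\in(0,1/2]$, the vulnerability lies between $1/128$ and $4$ times the corresponding entry below.*

| | $\alpha$-insertions | $\alpha$-shifts |
|---|---|---|
| Demographic parity | $\alpha$ | $\min\{1,\Delta\alpha\}$ |
| Equal opportunity | $\min\{1,\sqrt{\alpha/\pi}\}$ | $\min\{1,\sqrt{\Delta\alpha/\pi}\}$ |

The upper bounds use only post-processing of $h$, while the lower bounds hold against all classifiers. For disjoint groups, $\Delta=1$ and the two columns coincide. Their separation is thus an effect of overlap.

Regularity has to be assumed on cells. Proposition 7 gives four groups, each with base rate $1/2$, for which an arbitrarily small insertion costs a constant.

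**Two Attributes Versus Three.** Theorem 12 shows that $\Delta\le k$ for two categorical attributes, while $\Delta$ can be exponential in $k$ for three. Without restrictions, the largest value is $k^{(1/2+o(1))k}$. These values matter even when there is no adversary: exact parity on a clean sample can require $\Omega(\Delta)$ examples (Corollary 13).

**Learning, Tolerance and Smoothing.** Although there may be $2^k$ cells, the repaired classifiers are simple enough to be learned from $O((d+k)/\varepsilon^2)$ samples, where $d$ is the VC dimension of the benchmark class (Theorem 14). If demographic parity is required only up to a tolerance $\tau$, insertions still cost $O(\alpha)$, while shifts cost $\Theta(\alpha/(\alpha+\tau))$ in the worst case (Proposition 15). If each membership bit is randomized with probability $1/2$, the worst-case cost of a shift falls to $\Theta(\min\{1,\alpha\sqrt k\})$ (Theorem 16 and Proposition 17).

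### 1.3 Related Work

Blum et al. (2024) is the closest work. We use its model and its idea of randomized post-processing, and our two-cell lower bounds (Lemma 11) are variants of its examples. Agarwal et al. (2025) prove that the accuracy of the optimal randomized fair classifier is robust to adversarial shifts, also for disjoint groups. Celis et al. (2021) study adversarially perturbed attributes and seek approximate fairness on the clean distribution.

Kearns et al. (2018) showed that parity on groups can hide disparity on their intersections. Our violation measure is the mass-weighted one that they use. Yang et al. (2020) characterize optimal classifiers for overlapping groups. Xian and Zhao (2024) bound the sensitivity of fair post-processing in terms of the tolerance. The usual tolerance argument shrinks toward a constant classifier and gives a loss of $O(\alpha/\tau)$, which is vacuous for $\tau\le\alpha$. We know of no earlier tight vulnerability bound for overlapping groups. Ben-David et al. (2023) separate additive from subtractive corruption in distribution learning.

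From Derhake et al. (2025) we take the distance viewpoint, the collapse onto the partition $\mathcal J$, and the Fibonacci set system used in Theorem 12. That paper concerns auditing under a fixed marginal and does not study learning from corrupted data. The parameter $\Delta$ is an $\ell_1$ version of the circuit imbalance measure of linear programming (Ekbatani et al., 2022). Our use of circuits follows the proximity argument of Cook et al. (1986).

## 2 A Distance Approach to Vulnerability

In Section 2.1, we show that corruption barely changes the worst-group violation and that the loss in accuracy is governed by a distance. In Section 2.2, we show how that distance becomes large.

### 2.1 Worst-Group Violation and Distance to Parity

**Lemma 5.** *Suppose $|\int_S(h-a)\,d(\nu-\nu')|\le\eta$ for all $S\in\mathcal C^+$ and $a\in[0,1]$. Then $|\operatorname{viol}_\nu(h)-\operatorname{viol}_{\nu'}(h)|\le2\eta$. In particular, an $\alpha$-shift changes the violation by at most $2\alpha$.*

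*Proof.* Let $c,c'$ be the two rates. Taking $S=\mathcal X$ and $a=c$ gives $|c-c'|\,|\nu'|\le\eta$. Hence

$$\Big|\int_S(h-c')\,d\nu'\Big|\le\Big|\int_S(h-c)\,d\nu\Big|+2\eta,$$

and the same holds with the measures exchanged. For the last claim, both $(h-a)1_S$ and $(h-a)1_S\,y$ take values in $[-a,1-a]$, an interval of length one. ∎

So a fair classifier stays nearly fair on every group. What the learner pays is the cost of making it fair on all groups at once.

**Proposition 6.** *Fix $h$ and the marginals $\mu,\tilde\mu$. Under demographic parity, the worst loss over all label distributions $p^*(x)=\Pr[y=1\mid x]$ is*

$$\max_{p^*}\min_{\tilde h\in\operatorname{fair}(\tilde\mu)}\big(\operatorname{err}_{\mathcal D}(\tilde h)-\operatorname{err}_{\mathcal D}(h)\big)=\min_{\tilde h\in\operatorname{fair}(\tilde\mu)}\int|\tilde h-h|\,d\mu.$$

*Proof.* The difference of errors is $\int(\tilde h-h)(1-2p^*)\,d\mu$. It is affine in each argument, and both range over compact convex sets. Exchange the maximum and minimum, and maximize over $p^*$ pointwise. ∎

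### 2.2 Collapse onto the Intersections

For a classifier $h$ with rate $c$, define its *surplus* on a cell $z$ by

$$s_z=\int_z(h-c)\,d\nu.$$

Then $h$ is fair exactly when $s$ is an exchange, and it is fair to every cell exactly when $s=0$. Cells of zero mass have zero surplus. This gives the following principle.

> **Collapse.** If the cells of positive $\nu$-mass do not contain the support of a circuit, then every $h\in\operatorname{fair}(\nu)$ has the same rate on all of them.

Our first application parallels the discontinuity that Derhake et al. found for multicalibration.

**Proposition 7.** *Let $\mathcal C$ consist of the four groups defined by two binary attributes. There is a distribution under which each group has mass $1/2$ and base rate $1/2$, and a zero-error classifier satisfies equal opportunity. Yet for every $\alpha>0$, some $\alpha$-insertion forces error at least $1/4$.*

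*Proof.* Name the cells $00,01,10,11$ by their attribute values, and put mass $1/4$ on one point of each. Label $00$ and $11$ positive and the others negative. The classifier $h=y$ has true positive rate $1$ in every group.

Now insert positive examples at the point of $01$. An exchange supported on $\{00,01,11\}$ is zero. By collapse, every fair $\tilde h$ takes one value $c$ on these three points. Its clean error is at least $(1-c)/2+c/4\ge1/4$. ∎

## 3 The Vulnerability of an Arbitrary Collection

We prove the upper bounds of Theorem 4 in Section 3.1 and the lower bounds in Section 3.2. Section 3.3 evaluates $\Delta$.

### 3.1 Repairing a Classifier

A *rule* is a map $\phi:\mathcal J\times\{0,1\}\to[0,1]$. To apply it to $h$, draw a bit $b$ with mean $h(x)$ and accept with probability $\phi(z(x),b)$. Call the resulting classifier $h_\phi$. For $x\in z$, the probability that the decision differs from $b$ is

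$$F(x)=h(x)\big(1-\phi(z,1)\big)+\big(1-h(x)\big)\phi(z,0),$$

and $|h_\phi-h|\le F$. A *threshold rule* has the form $\phi(z,b)=\mathbf 1[\lambda\cdot(1,z,b)>0]$ with $\lambda\in\mathbb R^{k+2}$.

The repair tries to preserve the surplus of each cell. Inserted mass enlarges the range of surpluses that a cell can carry, so the old surplus remains available. Deleted mass shrinks this range, and we must then scale down the circuits through that cell.

We use the conformal decomposition theorem (Rockafellar, 1969): every vector $s$ in a linear subspace is a finite sum of minimal-support vectors $g^j$ of that subspace, with every nonzero $g^j_z$ having the sign of $s_z$.

**Lemma 8 (Repair).** *Let $h\in\operatorname{fair}(\nu)$ and $\tilde\nu=\nu-\xi^-+\xi^+$, where $0\le\xi^-\le\nu$ and $\xi^+\ge0$. There is a convex combination $\phi$ of threshold rules such that $h_\phi\in\operatorname{fair}(\tilde\nu)$ and*

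$$\int F\,d\tilde\nu\le|\xi^+|+(\Delta+1)|\xi^-|.$$

*Proof.* Let $c$ and $s$ be the rate and surplus of $h$ under $\nu$.

**Choosing the new surplus.** Write $s=\sum_jg^j$ as a conformal sum of circuits. Let $\delta_z=\xi^-(z)/\nu(z)$, with $\delta_z=0$ if $\nu(z)=0$. Let $z_j$ maximize $\delta_z$ over the support of $g^j$, and define the exchange

$$s'=\sum_j(1-\delta_{z_j})\,g^j.$$

By conformality, $s'_z$ lies between $0$ and $(1-\delta_z)s_z$. We also have $-c\,\nu(z)\le s_z\le(1-c)\nu(z)$ and $(1-\delta_z)\nu(z)\le\tilde\nu(z)$. Therefore

$$-c\,\tilde\nu(z)\le s'_z\le(1-c)\,\tilde\nu(z).\tag{1}$$

The definition of $\Delta$ and conformality give

$$\|s-s'\|_1\le\sum_j\delta_{z_j}\|g^j\|_1\le\Delta\sum_j\delta_{z_j}|g^j_{z_j}|\le\Delta\sum_z\delta_z|s_z|\le\Delta|\xi^-|.\tag{2}$$

**Realizing it.** Let $\tilde s_z=\int_z(h-c)\,d\tilde\nu$, so that $\|\tilde s-s\|_1\le|\xi^+|+|\xi^-|$.

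Suppose $s'_z\ge\tilde s_z$. Set $\phi(z,1)=1$ and increase $\phi(z,0)$ from $0$ to $1$. Then $\int_z(h_\phi-c)\,d\tilde\nu$ moves continuously from $\tilde s_z$ to $(1-c)\tilde\nu(z)$. By (1), it equals $s'_z$ at some point, and there $\int_zF\,d\tilde\nu=s'_z-\tilde s_z$. If $s'_z<\tilde s_z$, set $\phi(z,0)=0$ and decrease $\phi(z,1)$ instead.

Since $s'$ is an exchange, $h_\phi\in\operatorname{fair}(\tilde\nu)$. Moreover, $\int F\,d\tilde\nu=\|s'-\tilde s\|_1$, so (2) gives the claimed bound.

**Passing to threshold rules.** Put $\omega(z,1)=\int_zh\,d\tilde\nu$ and $\omega(z,0)=\int_z(1-h)\,d\tilde\nu$, and consider the linear map

$$\Phi(\phi)=\sum_{z,b}\omega(z,b)\,\phi(z,b)\,(1,z,b).$$

Its first $k+1$ coordinates are the integrals $\int_Sh_\phi\,d\tilde\nu$ for $S\in\mathcal C^+$. Also,

$$\int F\,d\tilde\nu=\sum_{z,b}\omega(z,b)\big(b+\phi(z,b)-2b\,\phi(z,b)\big).$$

Thus both conclusions depend only on $\Phi(\phi)$. The image of the set of rules under $\Phi$ is a polytope. Each vertex is the unique maximizer of some linear functional $\lambda$, and the threshold rule with coefficients $\lambda$ maximizes that functional. Every point of the polytope is therefore the image of a convex combination of threshold rules. ∎

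*Proof of the upper bounds in Theorem 4.* For an insertion, rescale $\tilde\nu$ by $1/(1-\alpha)$, so that $\xi^-=0$ and $|\xi^+|\le2\alpha$. For a shift, take $\xi^\pm=(\tilde\nu-\nu)_\pm$, so that $|\xi^\pm|\le\alpha$. Since $\nu\le\tilde\nu+\xi^-$, Lemma 8 gives

$$\int F\,d\nu\le\beta,\qquad\text{where }\beta=\begin{cases}2\alpha&\text{for insertions,}\\(\Delta+3)\alpha&\text{for shifts.}\end{cases}$$

For demographic parity, $\nu=\mu$, so the error increases by at most $\beta$.

For equal opportunity, let $\gamma=\sqrt{\beta/\pi}$. If $\gamma>1/2$, a constant classifier loses at most $1<2\gamma$. Otherwise, apply Lemma 8 to $h'=\gamma+(1-2\gamma)h$, which also lies in $\operatorname{fair}(\nu)$. Put $p_z=1-\phi(z,1)+\phi(z,0)$. Since $\gamma\le h'\le1-\gamma$, we have $\gamma p_z\le F\le p_z$ on $z$. Regularity gives

$$\int F\,d\mu\le\sum_zp_z\,\mu(z)\le\frac1\pi\sum_zp_z\,\nu(z)\le\frac{\beta}{\gamma\pi}=\gamma.$$

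As $|h'-h|\le\gamma$, the total loss is at most $2\sqrt{\beta/\pi}$. Finally, $\Delta+3\le4\Delta$, and no loss exceeds $1$. ∎

### 3.2 Matching Attacks

Suppose first that $\mathcal C$ has a circuit. Choose one attaining $\Delta$, normalized so that $\|g\|_1=1$ and $g_{z_0}=-1/\Delta$ for some cell $z_0$. The positive and negative entries each have total weight $1/2$.

Each sign occurs on at least two cells. Otherwise one vertex of $\{0,1\}^k$ would be a convex combination of others. Hence $\Delta\ge4$. Put

$$P=\{z:g_z>0\},\qquad N=\{z\ne z_0:g_z<0\},$$

so that $\sum_{z\in N}|g_z|=1/2-1/\Delta\in[1/4,1/2]$.

In both attacks, $\mathcal D$ lives on the support of $g$, and $\tilde{\mathcal D}$ is $\mathcal D$ conditioned on $x\notin z_0$. This is a $\mu(z_0)$-shift. Because $g$ has minimal support, the shift causes a collapse.

**Proposition 9.** *Let $t=\min\{1,\Delta\alpha\}$. There is a distribution on which a zero-error classifier satisfies demographic parity, and an $\alpha$-shift after which every fair classifier has clean error at least $t/16$. If $t=1$, the error is at least $1/2-1/\Delta$.*

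*Proof.* Put mass $t|g_z|$ on one point of each cell $z$, with label $\mathbf 1[g_z>0]$. Split the remaining mass $1-t$ evenly between the positive point and a new negative point of one cell in $P$. The classifier $h=y$ has rate $1/2$ and surplus $tg/2$, so it is fair. Also, $\mu(z_0)=t/\Delta\le\alpha$.

After the shift, a fair classifier has one rate $c$ on all remaining cells. The cells in $N$ are entirely negative and have mass $t(1/2-1/\Delta)$. The cells in $P$ have mass $1-t/2$, including positive mass $1/2$. The error is therefore at least

$$ct\Big(\frac12-\frac1\Delta\Big)+\Big(\frac12-c\Big(1-\frac t2\Big)\Big)_+.$$

If $c\ge1/4$, the first term is at least $t/16$. Otherwise the second is at least $1/4$. For $t=1$, the sum is $1/2-c/\Delta$. ∎

For equal opportunity, we hide a few positives among many negatives. After the collapse, the learner must either accept those negatives or lower its true positive rate everywhere.

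**Proposition 10.** *The vulnerability of equal opportunity to $\alpha$-shifts is at least $\frac1{128}\min\{1,\sqrt{\Delta\alpha/\pi}\}$.*

*Proof.* Let $u=\frac1{32}\min\{1,\sqrt{\Delta\alpha/\pi}\}$ and $r=16\pi u^2$. Note that $r\le u$.

**Instance definition.** We specify $\mathcal D$ and $h$ cell by cell.

- A cell $z\in N$ has total mass $16u|g_z|$ and positive mass $\nu(z)=16\pi u|g_z|$. One point carries a $1-2u$ fraction of its positives and is accepted. A second point $x_z$ carries the other positives and all the negatives, and is rejected.
- The cell $z_0$ has only positives, of mass $m_0=r/((1-u)\Delta)$. They are rejected.
- Let $R$ be the remaining mass. A cell $z\in P$ has only positives, of mass $2Rg_z$. They are accepted with probability $1-u+r/(2R)$.

The cells in $N$ have total mass at most $8u\le1/4$ and negative mass at least $2u$. We have $m_0\le32\pi u^2/\Delta\le\min\{\alpha,1/4\}$. Hence $R\ge1/2$ and the last acceptance probability is at most $1$. The distribution is $\pi$-regular.

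Relative to the rate $1-u$, the surplus of $h$ is $rg$, so $h$ is fair. It has no false positives, and its error is $u|\nu|$.

**The error after the shift.** A fair $\tilde h$ has one true positive rate $1-v$ on all remaining cells. For $z\in N$, this forces $\tilde h(x_z)\ge1-v/(2u)$. Its false positives therefore have mass at least $(2u-v)_+$. Writing $M=|\nu|-m_0\in[1/2,1]$, we get

$$\operatorname{err}_{\mathcal D}(\tilde h)\ge vM+(2u-v)_+\ge2uM.$$

The loss is at least $2uM-u(M+m_0)\ge u/4$. ∎

The remaining bounds need only two cells, and we defer them to Appendix A.1.

**Lemma 11.** *For every collection, the vulnerability to $\alpha$-insertions is at least $\alpha/6$ for demographic parity and at least $\frac1{16}\min\{1,\sqrt{\alpha/\pi}\}$ for equal opportunity.*

*Proof of the lower bounds in Theorem 4.* Lemma 11 gives the first column. It also gives the second when there is no circuit, since insertions are shifts and $\Delta=1$. When there is a circuit, apply Propositions 9 and 10. ∎

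### 3.3 How Large Is the Amplification?

We say that $\mathcal C$ is *defined by $r$ attributes* if it is the union of $r$ partitions of $\mathcal X$.

**Theorem 12.** *The largest value of $\Delta$ over collections of at most $k$ groups is:*

1. *$1$ for one attribute;*
2. *$\Theta(k)$ for two attributes;*
3. *$2^{\Theta(k)}$ for three attributes;*
4. *$k^{(1/2+o(1))k}$ without restrictions.*

*Proof.* With one attribute, every cell is a group, so every exchange is zero.

**Two attributes.** The cells are the edges of a bipartite graph whose vertices are the attribute values. Exchanges are edge weights that sum to zero at every vertex. The circuits are the cycles, with weights of equal size and alternating sign. So $\Delta$ is the length of the longest cycle, if there is one. This is at most $k$, with equality for $K_{k/2,k/2}$ when $k\ge4$ is even.

**Upper bounds in (3) and (4).** A circuit has at most $k+2$ nonzero entries. By Cramer's rule, it can be scaled so that these are, up to sign, minors of the incidence matrix of $\mathcal C^+$. They are then nonzero integers, and Hadamard's inequality gives $\Delta\le(k+2)(k+1)^{(k+1)/2}$. With three attributes, each column has at most four ones, so $\Delta\le(k+2)2^{k+1}$.

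**Lower bound in (3).** We adapt the Fibonacci set system of Derhake et al. (2025). For $m\ge3$, take cells $a_1,\dots,a_m$, cells $b_1,\dots,b_{m-2}$, and one further cell $o$. Define

$$U_0=\{a_1,a_2\},\qquad U_i=\{b_i,a_{i+1},a_{i+2}\},\qquad V_i=\{a_i,b_i\}\qquad(1\le i\le m-2).\tag{3}$$

These groups distinguish all the cells. The $V_i$ are pairwise disjoint, as are the $U_i$ with even index and the $U_i$ with odd index. Complete each of the three families to a partition by adding one group. This gives $2m$ groups, and the added constraints follow from the others together with that of $\mathcal X$.

An exchange satisfies

$$g(a_2)=-g(a_1),\qquad g(b_i)=-g(a_i),\qquad g(a_{i+2})=g(a_i)-g(a_{i+1}),$$

and $g(o)$ is determined by the sum being zero. The exchanges thus form a line, spanned by an integer vector with $g(a_i)=(-1)^iF_i$, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers. Hence $\Delta\ge F_m$.

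**Lower bound in (4).** Alon and Vu (1997) proved that there are invertible matrices $B\in\{0,1\}^{k\times k}$ with an entry $|(B^{-1})_{ij}|=k^{(1/2+o(1))k}$. Take as cells the columns of $B$, the unit vector $e_j$, and $0$. These are distinct for large $k$, because $B^{-1}e_j$ is not a standard basis vector. The exchanges form a line. The exchange with entry $-1$ on $e_j$ has entries $B^{-1}e_j$ on the columns of $B$, so $\Delta\ge|(B^{-1})_{ij}|$. ∎

**Discussion and Implications.** The partition $\mathcal J$, viewed as a collection of groups, has amplification $1$. A classifier that satisfies demographic parity on every cell can therefore be repaired after any $\alpha$-shift at cost $4\alpha$. Up to this term, the most that an adversary can do is charge the learner the price of intersectional fairness. Proposition 9 shows that a budget of $1/\Delta$ can suffice to charge it.

Two consequences concern finite data sets.

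**Corollary 13.** *Consider exact demographic parity on a data set.*

1. *For infinitely many $n$, there is a data set of $n$ records, with three attributes taking $O(\log n)$ values, whose optimal fair classifier makes no mistakes. After one record is deleted, every fair classifier makes at least $n/2-1$ mistakes in expectation. In contrast, inserting a record into any data set costs at most one expected mistake on the original records.*
2. *For every collection with a circuit, there is a distribution with a fair zero-error classifier and the following property. If $40(k+2)\le n\le\Delta/2$, then with probability at least $1/4$, every classifier that is fair on $n$ independent samples has error at least $0.4$.*

*Proof.* For (1), take the integer Fibonacci circuit and put $|g_z|$ records in cell $z$. This is the instance of Proposition 9 with $t=1$ and $\Delta=n$. The claim about insertions is Lemma 8 for counting measures.

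For (2), use the instance of Proposition 9 with $t=1$, which has at most $k+2$ points, one per cell. The sample misses $z_0$ with probability at least $1/2$, and then every fair classifier is constant on the sampled points. The unsampled mass has expectation $\sum_z\mu(z)(1-\mu(z))^n\le(k+2)/n$, so it exceeds $0.1$ with probability at most $1/4$. Every constant classifier has error $1/2$, and the claim follows. ∎

## 4 Toward Robust Fair Learning

Section 4.1 turns the repair into a learning algorithm. Sections 4.2 and 4.3 examine two ways to limit the effect of deletions.

### 4.1 Learning from Corrupted Samples

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$, and define

$$\mathcal G=\big\{x\mapsto\mathbf 1[\lambda\cdot(1,z(x),f(x))>0]:f\in\mathcal H,\ \lambda\in\mathbb R^{k+2}\big\}.$$

The learner minimizes empirical error over $\operatorname{conv}(\mathcal G)$, subject to empirical violation at most $\varepsilon/2$. It does not need to know $\alpha$, $\pi$ or $\Delta$.

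**Theorem 14.** *Consider any of the four settings of Theorem 4, with table entry $E$. Given $O((d+k+\log(1/\delta))/\varepsilon^2)$ independent samples from $\tilde{\mathcal D}$, with probability at least $1-\delta$ the output $\hat h$ satisfies*

$$\operatorname{viol}_{\tilde\nu}(\hat h)\le\varepsilon,\qquad\operatorname{viol}_\nu(\hat h)\le2\alpha+\varepsilon,\qquad\operatorname{err}_{\mathcal D}(\hat h)\le\operatorname{err}_{\mathcal D}(h)+4E+2\alpha+\varepsilon$$

*for every $h\in\operatorname{conv}(\mathcal H)\cap\operatorname{fair}(\nu)$.*

*Proof.* By Sauer's lemma, on $n\ge d+k+2$ points the class $\mathcal G$ has at most $(en/d)^d(en/(k+2))^{k+2}$ labelings. Its VC dimension is therefore $O(d+k)$.

Apply VC uniform convergence and a union bound over $\mathcal C^+$. With probability at least $1-\delta$, the sample estimates $\operatorname{err}_{\tilde{\mathcal D}}(f)$ and all the integrals $\int_Sf\,d\tilde\nu$ to within $\varepsilon/16$, for every $f\in\mathcal G$. These quantities are affine in $f$, so the same holds on $\operatorname{conv}(\mathcal G)$, which contains the constants. By Lemma 5, violations are estimated to within $\varepsilon/4$. This proves the first inequality, and Lemma 5 then gives the second.

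The repair $\tilde h$ of Section 3.1 applies a mixture of threshold rules to a mixture of constants and members of $\mathcal H$. It therefore lies in $\operatorname{conv}(\mathcal G)$. It has zero violation under $\tilde\nu$, so it is feasible for the learner, and

$$\operatorname{err}_{\tilde{\mathcal D}}(\hat h)\le\operatorname{err}_{\tilde{\mathcal D}}(\tilde h)+\varepsilon/8.$$

Passing to $\mathcal D$ costs $2\alpha$, and $\operatorname{err}_{\mathcal D}(\tilde h)\le\operatorname{err}_{\mathcal D}(h)+4E$. ∎

### 4.2 Allowing a Tolerance

Suppose that both the benchmark and the learner may violate demographic parity by $\tau$. The gap between insertions and shifts persists. The proof is in Appendix A.2.

**Proposition 15.** *Let $\alpha,\tau>0$ and $\alpha+\tau\le10^{-3}$. For every collection, the loss is at most $2\alpha$ under insertions and at most $2\alpha/(2\alpha+\tau)$ under shifts. There is a collection of $O(\log\frac1{\alpha+\tau})$ groups, with each point in at most three, for which a shift causes a loss of at least $\frac{\alpha}{600(\alpha+\tau)}$.*

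### 4.3 Leverage and Smoothed Memberships

The attacks above delete a rare and influential cell. We now show that such cells always have small total mass, and that noise in the memberships removes them. For $x$ in the support of $\mu$, define the *leverage*

$$w(x)=\sup_\ell\frac{|\ell(x)|}{\int|\ell|\,d\mu},$$

where $\ell$ ranges over affine functions of $z(x)$ with $\int|\ell|\,d\mu>0$. This is the $\ell_1$ sensitivity used in coreset constructions, where part (1) below is standard (Langberg and Schulman, 2010).

Call $\mu$ *$\rho$-smoothed* if $z(x)$ is distributed as an arbitrary random vector whose bits are then independently replaced, each with probability $\rho$, by uniform bits.

**Theorem 16.** *Let $h\in\operatorname{fair}(\mu)$, let $\tilde{\mathcal D}$ be an $\alpha$-shift, and put $\xi^-=(\mu-\tilde\mu)_+$. Some $\tilde h\in\operatorname{fair}(\tilde\mu)$ satisfies*

$$\int|\tilde h-h|\,d\mu\le3\alpha+2\int w\,d\xi^-.$$

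*Moreover:*

1. *Always $\int w\,d\mu\le k+1$. Hence for each $\beta\in(0,1)$ there are cells of total mass at most $\beta$ such that shifts deleting nothing from them cost $O(k\alpha/\beta)$.*
2. *If $\mu$ is $\rho$-smoothed, then $w\le1+\sqrt{8k}/\rho$. Hence every shift costs $O(\alpha\sqrt k/\rho)$.*

*Proof.* Put $\kappa=\int w\,d\xi^-$ and $\mu'=\mu-\xi^-$. Replacing $h$ by $1-h$ if necessary, assume that its rate is $c\le1/2$. If $c\le\kappa$, take $\tilde h=0$. Otherwise let $\theta=\kappa/c<1$.

Define $\psi(t)=\max_{a\in[0,1]}(a-c)t$, so that $c|t|\le\psi(t)\le|t|$. For every affine $\ell$,

$$\int\psi(\ell)\,d\xi^-\le\kappa\int|\ell|\,d\mu\le\theta\int\psi(\ell)\,d\mu.$$

Subtracting $\theta\int\psi(\ell)\,d\xi^-$ and using $(h-c)\ell\le\psi(\ell)$, we get

$$(1-\theta)\int(h-c)\,\ell\,d\xi^-\le\theta\int\psi(\ell)\,d\mu'.$$

As a function of the coefficients of $\ell$, the right side is the support function of the compact convex set

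$$\Big\{\Big(\theta\int_S(q-c)\,d\mu'\Big)_{S\in\mathcal C^+}:q\in[0,1]^{\mathcal J}\Big\}.$$

By the separation theorem, some $q$ satisfies

$$\theta\int_S(q-c)\,d\mu'=(1-\theta)\int_S(h-c)\,d\xi^-\qquad\text{for all }S\in\mathcal C^+.\tag{4}$$

Since $\int_S(h-c)\,d\mu'=-\int_S(h-c)\,d\xi^-$, the classifier $h'=(1-\theta)h+\theta q$ lies in $\operatorname{fair}(\mu')$. Taking $S=\mathcal X$ in (4) gives $\theta\int q\,d\mu'\le\theta c+\alpha$. Therefore

$$\int|h'-h|\,d\mu'\le\theta\int(h+q)\,d\mu'\le2\kappa+\alpha.$$

The measure $\tilde\mu$ arises from $\mu'$ by inserting mass at most $\alpha$. Lemma 8 gives $\tilde h\in\operatorname{fair}(\tilde\mu)$ with $\int|\tilde h-h'|\,d\mu'\le\alpha$. Passing from $\mu'$ to $\mu$ adds at most $\alpha$.

For (1), the affine functions form a subspace of $L^1(\mu)$ of dimension at most $k+1$. By Auerbach's lemma, it has a basis of unit vectors $\ell_j$ in which every coefficient of a vector is bounded in absolute value by the vector's norm. Thus $w\le\sum_j|\ell_j|$. Integrate, and apply Markov's inequality to the cells with $w>(k+1)/\beta$.

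For (2), write $\ell=\lambda_0+\lambda\cdot z$. Condition on the original vector and on the set $I$ of replaced bits. Then $\ell$ is a constant plus $\frac12\sum_{i\in I}\lambda_i\sigma_i$, with independent uniform signs $\sigma_i$. Symmetry, Khintchine's inequality with constant $1/\sqrt2$ (Szarek, 1976), and Jensen's inequality give

$$\int|\ell|\,d\mu\ge\frac{\mathbb E\|\lambda_I\|_2}{\sqrt8}\ge\frac{\rho\|\lambda\|_2}{\sqrt8}.$$

Finally, $|\ell(x)|\le\int|\ell|\,d\mu+\|\lambda\|_1$ and $\|\lambda\|_1\le\sqrt k\,\|\lambda\|_2$. ∎

The factor $\sqrt k$ cannot be improved, as we show in Appendix A.3.

**Proposition 17.** *If $\alpha\sqrt k\le1/5$, there is a $\frac12$-smoothed instance of demographic parity on which an $\alpha$-shift causes a loss of at least $\alpha\sqrt k/16$.*

## 5 Conclusions and Future Work

Theorem 4 determines the vulnerability of demographic parity and equal opportunity for every collection of groups. Exchanging the two labels and the two decisions gives the same result for equality of false positive rates. Equalized odds already has constant vulnerability for two disjoint groups (Blum et al., 2024).

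Our results concern binary decisions. With three or more decisions, each decision has its own surplus vector and these vectors must sum to zero, so circuits can no longer be scaled down independently. We do not know whether two attributes still give polynomial amplification in that setting. Theorem 14 also bounds only the sample complexity. It would be useful to match it in polynomial time given an optimization oracle for $\mathcal H$ alone.

## A Deferred Proofs

### A.1 Proof of Lemma 11

We use only two cells $z_1,z_2$. Some group contains exactly one of them, so fairness forces their rates to be equal.

**Demographic parity.** Give each cell one positive and one negative point, all four of mass $1/4$. Then $h=y$ is fair and has zero error. Insert all the noise at the positive point of $z_1$. The rates of $h$ on the two cells now differ by $\alpha/(1+\alpha)\ge2\alpha/3$.

For any $\tilde h$, the difference between its two rates is within $\sum_x|\tilde h(x)-h(x)|=4\operatorname{err}_{\mathcal D}(\tilde h)$ of that of $h$, where the sum is over the four points. A fair $\tilde h$ thus has error at least $\alpha/6$.

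**Equal opportunity.** Let $M=\min\{1/2,\sqrt{\alpha/\pi}\}$. Put positive mass $1-M$ in $z_1$. In $z_2$, put a positive point of mass $\pi M$ and a negative point $x^-$ of mass $(1-\pi)M$. This distribution is $\pi$-regular, and $h=y$ is fair with zero error.

Insert positives at $x^-$. Their share of the positives in $z_2$ is

$$u\ge\frac{\alpha}{\pi M+\alpha}\ge\frac12\min\Big\{1,\frac{\alpha}{\pi M}\Big\}\ge\frac M2.$$

If $\tilde h(x^-)\ge1/2$, the error at $x^-$ is at least $M/4$. Otherwise the common true positive rate is at most $1-u/2$, and the error on $z_1$ is at least $u/4\ge M/8$. ∎

### A.2 Proof of Proposition 15

**Upper bounds.** For an insertion, rescale $\tilde\mu$ to $\mu+\xi^+$ and run the step "Realizing it" of Lemma 8 with $s'=s$. Inequality (1) holds whether or not $s$ is an exchange. This step preserves the rate and the whole surplus vector at cost at most $|\xi^+|\le2\alpha$. After undoing the rescaling, the violation is at most $(1-\alpha)\tau$.

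After a shift, $h$ has violation at most $\tau+2\alpha$ by Lemma 5. Multiplying $h$ by $\tau/(\tau+2\alpha)$ restores the tolerance at the stated cost.

**Instance definition.** Use the groups $U_i,V_i$ of (3), without completing them to partitions. Define

$$\sigma_1=\alpha/2,\qquad\sigma_2=\sigma_1+\tau,\qquad\sigma_{i+2}=\sigma_{i+1}+\sigma_i+2\tau.$$

The increasing sequence $f_i=\sigma_i+2\tau$ satisfies the Fibonacci recurrence. Hence $f_i\le F_i(\alpha/2+3\tau)$, and $f_{i+2}\le3f_i$ for $i\ge2$. Let $m$ be the largest index with $f_m\le1/24$. Then $3\le m=O(\log\frac1{\alpha+\tau})$ and $\sigma_{m-1}\ge1/72-2\tau\ge1/100$.

Set $s(a_i)=(-1)^i\sigma_i$ and $s(b_i)=-(-1)^i(\sigma_i+\tau)$, and choose $s(o)$ so that $s$ sums to zero. Every group sum is $\pm\tau$, and

$$\|s\|_1\le4\sum_{i\le m}f_i\le4f_{m+2}\le\frac12.$$

Put mass $2|s_z|$ on one point of each cell, with label $\mathbf 1[s_z>0]$. Split the remaining mass evenly between a positive and a negative point of $o$. Then $h=y$ has rate $1/2$, surplus $s$, violation $\tau$ and zero error. The adversary moves the mass $\alpha$ of $a_1$ into $o$.

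**Constraints after the shift.** Let $\tilde h$ have violation at most $\tau$, rate $c$ and surplus $\tilde s$. Put $\tilde\sigma_i=(-1)^i\tilde s(a_i)$. Then $\tilde\sigma_1=0$, and the group $U_0$ gives $\tilde\sigma_2\le\tau$. Subtracting the constraint of $V_i$ from that of $U_i$ gives

$$\tilde\sigma_{i+2}\le\tilde\sigma_{i+1}+\tilde\sigma_i+2\tau.$$

By induction, $\tilde\sigma_i\le\sigma_i-F_i\alpha/2$.

For $i\ge2$, let $e_i$ be the error rate of $\tilde h$ on $a_i$. The ratio $\tilde\sigma_i/(2\sigma_i)$ equals $1-e_i-c$ for even $i$ and $c-e_i$ for odd $i$. Adding the cases $i=m-1$ and $i=m$ gives

$$e_{m-1}+e_m\ge\frac{F_m\alpha}{4\sigma_m}\ge\frac{\alpha}{12(\alpha+\tau)}.$$

Both cells have mass at least $1/50$, which proves the bound. ∎

### A.3 Proof of Proposition 17

Write the membership vector as $\sigma\in\{\pm1\}^k$, and encode a classifier by $u=2h-1$. Each point also has an observable type in $\{0,+,-\}$.

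Type $0$ has mass $1-\alpha$ and uniform $\sigma$. Type $\pm$ has mass $\alpha/2$ and independent coordinates with mean $\mp1/2$. This marginal is $\frac12$-smoothed. Let $T=\sum_i\sigma_i/\sqrt k$, and write $\mathbb E_0$ for expectation given type $0$. On types $\pm$, labels are fair coins. On type $0$, the conditional mean of $2y-1$ is $b(T)$, the projection of $T/4$ onto $[-1,1]$.

Define the benchmark by $u=\pm1$ on type $\pm$. On type $0$, with $\operatorname{sign}0=0$, let

$$u=\begin{cases}t\operatorname{sign}T&\text{if }|T|\le4,\\-\operatorname{sign}T&\text{if }|T|>4.\end{cases}$$

We have $\mathbb E_0|T|\ge1/\sqrt2$ and $\mathbb E_0[|T|\,\mathbf 1_{|T|>4}]\le1/4$. As $t$ goes from $0$ to $1$, the value $\mathbb E_0[uT]$ therefore goes from at most $0$ to at least $1/5$. Choose $t$ so that

$$\mathbb E_0[uT]=\eta:=\frac{\alpha\sqrt k}{2(1-\alpha)}\le\frac18.$$

By symmetry, $\mathbb Eu=0$ and $\mathbb E[u\sigma_i]=(1-\alpha)\eta/\sqrt k-\alpha/2=0$. So the benchmark is fair.

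The adversary conditions on type $0$. Every fair $\tilde u$ then has $\mathbb E_0[\tilde uT]=0$, and so

$$\mathbb E_0[\tilde u\,b(T)]\le\mathbb E_0|b(T)-T/4|.$$

The benchmark satisfies $\mathbb E_0[u\,b(T)]=\mathbb E_0|b(T)-T/4|+\eta/4$. On type $0$, the error of a classifier is half of one minus this correlation. On the other types it is $1/2$. The loss is therefore at least $(1-\alpha)\eta/8=\alpha\sqrt k/16$. ∎
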